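# Jeffreys's approximate Bayes factor when the test is chosen after the data: The sharp sample-size penalty, a finite-sample correction, and detecting type I errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes factor $\mathit{eJAB}$ of Velidi et al. is computed from a $p$-value, a sample size $n$, and a dimension $q$. Its consistency theorem concerns a test fixed in advance. We determine the penalty needed when an analyst comparing $q+1$ arms may choose, after seeing the data, any valid permutation test that is monotone in the outcomes. Under the null, the smallest attainable $p$-value is $n^{-\gamma+o(1)}$, where $\gamma$ depends only on the allocation proportions. Under simple randomization this holds almost surely, so optional stopping does not change the exponent. Replacing Jeffreys's factor $\sqrt n$ by $n^\kappa$ therefore protects against every such choice if $\kappa>\gamma$ and fails if $\kappa<\gamma$. For two arms, $\gamma$ is a universal constant between 1 and 2. For equal arms, it has order $\ln(q+1)$. Jeffreys's exponent $1/2$ is exactly critical, for every $q$, when the analyst chooses only a monotone transformation of the outcome. Finally, we give a correction that is valid at every sample size and preserves the exponential growth rate of the evidence under the alternative.

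&nbsp;

Jeffreys's approximate Bayes factor lets a reader reassess a published finding without the data [1, 2]. Velidi et al. [3] extend it to $q$ degrees of freedom by

$$
\mathit{eJAB}_{01}(p)=\sqrt n\,\exp\Big\{-\tfrac12\big(1-n^{-1/q}\big)Q_{\chi^2_q}(1-p)\Big\},\qquad \mathit{eJAB}_{10}=1/\mathit{eJAB}_{01},
$$

where $Q_{\chi^2_q}$ is the chi-squared quantile function. Their consistency theorem requires that $p$ be asymptotically uniform under $\mathcal H_0$ (**R1**) and that $\sqrt n\,p\ln p\to0$ under $\mathcal H_1$ (**R2**). They screen 71,126 clinical trial results, flagging a significant result as a candidate type I error when $\mathit{eJAB}_{01}>1$. However, the triple $(p,n,q)$ does not show how the test was selected, and flexibility in the analysis is a well-known source of type I errors [4]. Can a Bayes factor computed from $(p,n,q)$ remain consistent when the test is chosen to suit the data, and at what price?

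Several methods address related forms of selection. Minimum-$p$ adjustments handle a specified list of tests [5], simultaneous inference handles the choice of regressors [6], and robust critical values handle repeated experiments [7]. The monotone scores that maximize a two-sample statistic are found by isotonic regression [8], and the corresponding one-sided statistic has a normal limit [9]. The partial order on rankings that we use, and the associated lattice-path counts, are classical [10, 11]. The probability that two random permutations are comparable in the analogous order is studied in [12]. The closest mathematical result is due to Mallein and Miłoś [13]. They prove that one scalar random walk stays above a frozen copy of another for $n$ steps with probability $n^{-g+o(1)}$, where $g>1/2$.

Unlike [5, 8, 9], we allow all monotone tests, including nonlinear tests built for the data at hand. We borrow the use of subadditivity and positive association from [13]. Our problem also requires vector-valued walks with prescribed endpoints, control of how the ranking changes as subjects enroll, the dependence on dimension, and tail bounds at finite $n$.

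We make three contributions. First, we find the sharp sample-size penalty for choosing the test and the stopping time (Theorem 1.4). It is polynomial, but it always exceeds the penalty in $\mathit{eJAB}$. Second, we show that the dimension-free factor $\sqrt n$ is, to leading order, the price of choosing the scale of the outcome (Theorem 2.1). Third, we obtain a corrected $\mathit{eJAB}$ that is valid at every sample size and remains consistent (Theorems 2.3 and 3.2).

## 1 Methodology

Fix $q\geqslant1$. A trial assigns $n$ subjects to arms $0,\dots,q$ of sizes $m_0,\dots,m_q\geqslant1$. Under $\mathcal H_0$, the outcomes are independent draws from one continuous distribution and are independent of the assignments.

List the subjects from the largest outcome to the smallest, and record their arms as a word $\omega=(\omega_1,\dots,\omega_n)$. Under $\mathcal H_0$, given the arm sizes and the pooled outcomes, $\omega$ is uniform on the set $\Omega$ of words with these letter counts. A *test* is a map $\tau:\Omega\to(0,1]$ with $\mathbb P(\tau(\omega)\leqslant t)\leqslant t$ for all $t\geqslant0$ under this law. Its $p$-value is $\tau(\omega)$. The map may depend on the pooled outcomes in any way.

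**Definition 1.1.** Let $S_{k,j}(\omega)=\#\{i\leqslant k:\omega_i\geqslant j\}$. Write $\omega'\succeq\omega$ if $S_{k,j}(\omega')\geqslant S_{k,j}(\omega)$ for all $k$ and $j$. Let $\succeq_\sigma$ be the same relation after the arms are relabeled by a permutation $\sigma$. A test is *monotone* if, for each $\omega$, there is a $\sigma$ such that $\omega'\succeq_\sigma\omega$ implies $\tau(\omega')\leqslant\tau(\omega)$. With $\omega'$ uniform on $\Omega$ and $\omega$ held fixed, put

$$
p_\sigma(\omega)=\mathbb P(\omega'\succeq_\sigma\omega),\qquad p_*(\omega)=\min_\sigma p_\sigma(\omega).
$$

Monotonicity says that separating the arms further, in some order, cannot weaken the result. Without a restriction of this kind, the analyst could always report $1/|\Omega|$.

If $a_1\geqslant\dots\geqslant a_n$ and $c_0\leqslant\dots\leqslant c_q$, summation by parts gives

$$
\sum_i a_ic_{\omega_i}=\text{const}+\sum_{k<n}\sum_{j\geqslant1}(a_k-a_{k+1})(c_j-c_{j-1})S_{k,j}(\omega).
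$$

Hence a permutation test based on any maximum of such sums, with the arms in any order, is monotone. Examples are the permutation versions of the one- and two-sided Student $t$, Mann–Whitney, and Kolmogorov–Smirnov tests, one-way ANOVA, and the Kruskal–Wallis test. Each remains monotone after any monotone transformation of the outcome.

**Lemma 1.2.** The minimum of $\tau(\omega)$ over all monotone tests is $p_*(\omega)$.

*Proof*: For a monotone test and a suitable $\sigma$,

$$\tau(\omega)\geqslant\mathbb P\big(\tau(\omega')\leqslant\tau(\omega)\big)\geqslant p_\sigma(\omega).$$

Conversely, let $u=p_*(\omega)=p_\sigma(\omega)$, and let $\tau_0$ be any monotone test. Set $\tau=u$ on $\{\omega':\omega'\succeq_\sigma\omega\}$ and $\tau=\min(1,\tau_0+u)$ elsewhere. Then $\tau$ is monotone and $\tau(\omega)=u$. Also, $\mathbb P(\tau\leqslant t)$ is zero for $t<u$ and at most $u+(t-u)$ for $u\leqslant t<1$. ∎

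Fix positive allocation proportions $\pi=(\pi_0,\dots,\pi_q)$. Put

$$
\rho_j=\pi_j+\dots+\pi_q,\qquad \xi(i)=\big(\mathbf 1\{i\geqslant j\}-\rho_j\big)_{j=1}^q .
$$

When $i\sim\pi$, the vector $\xi(i)$ is centered. Its covariance matrix $\Sigma$ is nonsingular, with entries $\Sigma_{jl}=\rho_l(1-\rho_j)>0$ for $j\leqslant l$. Vector inequalities are coordinatewise, and $|\cdot|$ is the maximum norm. For independent Brownian motions $B,B'$ with covariance $\Sigma$, let

$$
Z(s,t)=\mathbb P\big(B'\geqslant B\text{ on }[s,t]\,\big|\,B\big).
$$

**Lemma 1.3.** There is a constant $g(\pi)\in[1/2,q]$ such that $-\ln Z(1,t)/\ln t\to g(\pi)$ almost surely. For $q=1$, it does not depend on $\pi$. For equal allocation, $\frac14\ln(q+1)\leqslant g(\pi)\leqslant C\ln(q+1)$, where $C$ is an absolute constant.

The proof is in Appendix A.

**Theorem 1.4.** Let $\gamma$ be twice the maximum of $g$ over all reorderings of $\pi$. Consider two designs:

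- **D1**: the arm sizes are fixed, with $m_j=n\pi_j+O(\sqrt n)$;
- **D2**: subjects enroll one at a time and are assigned independently with probabilities $\pi$.

Under $\mathcal H_0$, in probability for **D1** and almost surely for **D2**,

$$
\frac{\ln(1/p_*)}{\ln n}\to\gamma. \tag{1}
$$

Consequently, in the same sense,

$$
\min_{\tau\text{ monotone}}\ n^{\kappa-1/2}\,\mathit{eJAB}_{01}(\tau(\omega))\to
\begin{cases}\infty&\text{if }\kappa>\gamma,\\ 0&\text{if }\kappa<\gamma.\end{cases} \tag{2}
$$

Under $\mathcal H_1$, $n^{\kappa-1/2}\mathit{eJAB}_{01}(p)\to0$ in probability for every $\kappa$, provided that the reported $p$-value satisfies

- **R2′**: $\ln(1/p)/\ln n\to\infty$ in probability.

The exponent satisfies $1\leqslant\gamma\leqslant2q$. For two arms it does not depend on $\pi$, and for equal allocation $\frac12\ln(q+1)\leqslant\gamma\leqslant2C\ln(q+1)$.

*Proof*: The bounds on $\gamma$ come from Lemma 1.3. Since $Q_{\chi^2_q}(1-p)\sim2\ln(1/p)$ as $p\to0$, the claim under $\mathcal H_1$ is immediate, and (2) follows from (1) and Lemma 1.2. There are finitely many orderings of the arms. It therefore suffices to prove $p_\sigma=n^{-2g+o(1)}$ when $\sigma$ is the identity and $g=g(\pi)$.

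For a large integer $N$, set

$$
\Lambda=\ln N,\qquad t_0=\lceil\Lambda^{3/2}\rceil,\qquad T=\lfloor N\Lambda^{-1/2}\rfloor,\qquad b=\Lambda^{1/8}\sqrt N .
$$

Fix $\epsilon\in(0,1)$. Constants in this proof may depend on $q$, $\pi$, and $\epsilon$.

*Step 1: One end of the ranking.* Let $X,X'$ be independent random walks, both with steps $\xi(i)$ or both with steps $-\xi(i)$, where $i\sim\pi$. For a deterministic path $x$ with such steps, define

$$
\begin{aligned}
U(x)&=\mathbb P\big(X'_k\geqslant x_k\text{ for }k\leqslant T\big),\\
V(x)&=\mathbb P\big(X'_k\geqslant x_k\text{ for }k\leqslant T,\ \ X'_T\geqslant x_T+3b,\ \ |X'_T|\leqslant q\sqrt{T\Lambda}\big).
\end{aligned}
$$

Call $x$ *close to* $X$ if $|x_k-X_k|$ is at most $\Lambda^{0.8}$ for $k\leqslant t_0$ and at most $\Lambda^{1.1}+\Lambda^{-1/4}\sqrt k$ for $t_0<k\leqslant T$. We claim that, with probability $1-O(e^{-\Lambda^{0.1}})$, every $x$ close to $X$ satisfies

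$$
N^{-g-\epsilon}\leqslant V(x)\leqslant U(x)\leqslant N^{-g+\epsilon}. \tag{3}
$$

The multivariate strong approximation theorem for bounded steps [14] couples $X$ with $B$ so that

$$\sup_{t\leqslant T}|X_{\lfloor t\rfloor}-B(t)|=O(\Lambda)$$

except with probability $N^{-q-1}$. Couple $X'$ with $B'$ in the same way, independently. Let every coordinate of $h(t)$ equal

$$2\Lambda^{1.1}+\Lambda^{-1/4}\sqrt t+3bt/T\qquad(t_0\leqslant t\leqslant T),$$

and extend $h$ linearly to $h(0)=0$. Its squared Cameron–Martin norm is

$$
\|h\|^2=\int_0^T\dot h^\top\Sigma^{-1}\dot h\,dt=O\big(\Lambda^{2.2}/t_0+\Lambda^{1/2}+b^2/T\big)=O(\Lambda^{3/4}).
$$

Let $E_1=\{X'_k\geqslant x_k\text{ for }t_0\leqslant k\leqslant T,\ X'_T\geqslant x_T+3b\}$. If the coupling of $X$ succeeds, then every $x$ close to $X$ satisfies

$$
\begin{aligned}
U(x)&\leqslant\mathbb P(B'\geqslant B-h\text{ on }[t_0,T]\mid B)+N^{-q-1},\\
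\mathbb P(E_1)&\geqslant\mathbb P(B'\geqslant B+h\text{ on }[t_0,T]\mid B)-N^{-q-1}.
\end{aligned}\tag{4}
$$

For a set $E$ of paths, put $z(E)=\sqrt{-2\ln\mathbb P(B'\in E)}$. For any Cameron–Martin shift $f$ and any $s>1$, the Cameron–Martin formula and Hölder's inequality give

$$\mathbb P(B'\in E+f)\leqslant\mathbb P(B'\in E)^{1-1/s}e^{(s-1)\|f\|^2/2}.$$

Optimizing over $s$, and then exchanging the two sets, yields

$$
|z(E+f)-z(E)|\leqslant\|f\|. \tag{5}
$$

In particular, $\sqrt{-2\ln Z(t_0,T)}$ is a 1-Lipschitz function of $B$ in this norm. By Gaussian concentration [15], it differs from its median by more than $r$ with probability at most $e^{-r^2/2}$. By scaling and Lemma 1.3, that median is $(1+o(1))\sqrt{2g\Lambda}$. Since $\|h\|=o(\sqrt\Lambda)$, (5) shows that both Brownian probabilities in (4) lie between $N^{-g-\epsilon/2}$ and $N^{-g+\epsilon/2}$, except with probability $N^{-c}$ for some $c>0$.

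It remains to handle $E_0=\{X'_k\geqslant x_k\text{ for }k\leqslant t_0\}$. Hoeffding's maximal inequality gives $\max_{k\leqslant t_0}|X_k|\leqslant\Lambda^{0.8}$ except with probability $O(e^{-\Lambda^{0.1}})$. In that case, $|x_k|\leqslant2\Lambda^{0.8}$ for $k\leqslant t_0$.

The possible steps are totally ordered, and the largest has positive coordinates. Require the first $\lceil\Lambda^{0.9}\rceil$ steps of $X'$ to take this largest value, which has probability $N^{-o(1)}$. The walk then stays above $x$ until time $t_0$ with conditional probability tending to one. Thus $\mathbb P(E_0)\geqslant N^{-o(1)}$.

Both $E_0$ and $E_1$ are increasing in the independent steps. The inequalities of Harris and Hoeffding give

$$V(x)\geqslant\mathbb P(E_0)\,\mathbb P(E_1)-2qN^{-2q^2}.$$

Since $g+\epsilon<q+1\leqslant2q^2$, the error terms are negligible, and (3) follows.

*Step 2: Joining the two ends.* Let $N\leqslant n\leqslant2N$. A word $\omega$ has a top walk and a bottom walk,

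$$
X_k=\sum_{i\leqslant k}\xi(\omega_i),\qquad Y_k=-\sum_{i>n-k}\xi(\omega_i).
$$

Suppose that both satisfy (3) and stay within $b/3$ of zero for $k\leqslant N$. We show that

$$
N^{-2g-2\epsilon-o(1)}\leqslant p_\sigma(\omega)\leqslant N^{-2g+2\epsilon+o(1)}. \tag{6}
$$

The identity $X_k-X_N=Y_{n-k}-Y_{n-N}$ gives $|X_k|\leqslant b$ for all $k\leqslant n$. In particular, $m-n\pi=O(b)$. If $\omega'\in\Omega$ has walks $X',Y'$, then

$$X'_k-X_k=Y'_{n-k}-Y_{n-k},$$

and $\omega'\succeq\omega$ exactly when all these differences are nonnegative.

Let $f_k$ be the multinomial mass function with $k$ trials and probabilities $\pi$. On its support, Stirling's formula gives

$$
c_1k^{-q/2}e^{-c_2|y-k\pi|^2/k}\leqslant f_k(y)\leqslant c_3k^{-q/2}.
$$

Consider the first $T$ and last $T$ letters of a uniform $\omega'\in\Omega$. Relative to independent letters drawn from $\pi$, their law has density

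$$R=f_{n-2T}(m-y)/f_n(m),$$

where $y$ counts these letters. Thus $R\leqslant N^{o(1)}$ everywhere, and $p_\sigma\leqslant N^{o(1)}U(X)U(Y)$. This is the upper bound in (6).

When $|X'_T|$ and $|Y'_T|$ are at most $q\sqrt{T\Lambda}$, we also have $R\geqslant N^{-o(1)}$, because $(b^2+T\Lambda)/n=o(\Lambda)$. The events defining $V(X)$ and $V(Y)$ therefore occur together with probability at least $N^{-o(1)}V(X)V(Y)$. On these events, $X'-X\geqslant3b$ at times $T$ and $n-T$.

Given the outer letters, the middle letters of $\omega'$ are in uniformly random order. By the maximal inequality for sampling without replacement, $X'$ stays within $b$ of its chord over $[T,n-T]$ with probability $1-O(n/b^2)$. The walk $X$ stays within $2b$ of its own chord. Hence $X'\geqslant X$ throughout the middle with conditional probability tending to one. This proves (6).

*Step 3: Design D1.* Take $N=n$. The density $R$ is now bounded by a constant. Step 1, with $x=X$, shows that both walks of $\omega$ satisfy (3) with probability tending to one. The same maximal inequality shows that both stay within $b/3$ of zero with probability tending to one. Since $\epsilon$ is arbitrary, (6) proves (1).

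*Step 4: Design D2.* For each $n$, the letters of the word are independent draws from $\pi$. Let

$$N=\lceil\exp(i^{1/3})\rceil,\qquad N'=\lceil\exp((i+1)^{1/3})\rceil,$$

so that $N'-N=O(N/\Lambda^2)$. We treat all $n\in[N,N']$ together. Write $X^{(n)}$ for the top walk at sample size $n$.

Among the $k$ largest of the first $N'$ outcomes, let $J_k$ be the number from subjects enrolled after time $N$. This variable is hypergeometric with mean $\mu_k=O(k/\Lambda^2)$, so $\mathbb P(J_k\geqslant r)\leqslant(e\mu_k/r)^r$ for $r\geqslant\mu_k$. Except with probability $O(e^{-\Lambda^{0.8}})$, it follows that

$$J_{t_0}\leqslant\Lambda^{0.8}\qquad\text{and}\qquad J_k=O(k/\Lambda^2+\Lambda)\ \text{ for all }k\leqslant N.$$

Between times $N$ and $n$, at most $J_k$ of the top $k$ subjects are replaced. Given the outcomes, $X^{(n)}_k-X^{(N)}_k$ is thus a sum of at most $J_k$ independent centered vectors of norm at most one. Its norm is at most $\Lambda^{0.8}$ for $k\leqslant t_0$. By Hoeffding's inequality and a union bound, except with probability $O(1/N)$,

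$$
|X^{(n)}_k-X^{(N)}_k|=O\big(\sqrt{k/\Lambda}+\Lambda\big)\qquad\text{for all }k\leqslant N,\ n\in[N,N'].
$$

So every $X^{(n)}$ is close to $X^{(N)}$. Moreover, $\max_k|X^{(N)}_k|\leqslant b/4$ except with probability $2q\exp(-\Lambda^{1/4}/8)$. The bottom walks behave identically.

Steps 1 and 2 now give (6) for all $n\in[N,N']$, except with probability $O(e^{-\Lambda^{0.1}})=O(\exp(-i^{1/30}))$. This is summable in $i$, and the Borel–Cantelli lemma completes the proof. ∎

**Remark 1.5.** The failure in (2) is not specific to the formula for $\mathit{eJAB}$. By (1), any rule that favors $\mathcal H_1$ whenever $p\leqslant n^{-\kappa}$, for some $\kappa<\gamma$, can be misled with probability tending to one. For two arms, the remedy is modest. Jeffreys's threshold $|z|>\sqrt{\ln n}$ must rise to $\sqrt{2\gamma\ln n}$ to leading order, a factor between $\sqrt2$ and $2$.

**Remark 1.6.** Checking **R1** and **R2** does not expose the selection. The test in Lemma 1.2 is at most $\tau_0+u$, and it is within $u$ of $\tau_0$ outside an event of null probability $u$. Here $u=n^{-\gamma+o(1)}$ and $\gamma\geqslant1$. Had this test been specified in advance, it would inherit both conditions from any consistent $\tau_0$ that satisfies them.

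**Remark 1.7.** For two equal arms, Step 1 and [13, Theorem 1.9] evaluate the same probability $U(X)$. Thus $g$ is the Mallein–Miłoś exponent at variance ratio one, and their strict inequality gives $1<\gamma\leqslant2$ for two arms.

## 2 Transformed Outcomes and Finite-Sample Bounds

### 2.1 Choosing Only the Scale of the Outcome

The test that attains $p_*$ is tailored to the data. A more ordinary freedom is to transform the outcome before applying a standard test. For nonconstant scores $a_1\geqslant\dots\geqslant a_n$, let

$$
W(a)=(n-1)\,\frac{\sum_jm_j(\bar a_j-\bar a)^2}{\sum_i(a_i-\bar a)^2},
$$

where $\bar a_j$ is the mean score in arm $j$. Transformed outcomes give $(n-1)$ times the ANOVA $R^2$, and ranks give the Kruskal–Wallis statistic. Let $p(a)$ be the $p$-value from the usual $\chi^2_q$ reference distribution.

**Theorem 2.1.** Under $\mathcal H_0$ and **D1**, $\max_aW(a)/\ln n\to1$ in probability. Hence (2) holds for the $p$-values $p(a)$ with critical exponent $1/2$, for every $q$. At the critical exponent, for every $K>0$,

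$$
\liminf_{n\to\infty}\ \mathbb P\Big(\max_a\mathit{eJAB}_{10}(p(a))>K\Big)\geqslant\tfrac12 .
$$

*Proof*: Consider the sphere of contrasts $c$ with $\sum m_jc_j=0$ and $\sum m_jc_j^2=n$. Put $x_i=c_{\omega_i}$, and let $G(c)$ be the squared Euclidean norm of the projection of $x$ onto the nonincreasing vectors. Then $\sqrt{G(c)}$ is the maximum of $(a\cdot x)_+$ over centered nonincreasing unit vectors $a$. By Cauchy–Schwarz,

$$
\max_aW(a)=(1-1/n)\max_cG(c).
$$

We show that, along any deterministic sequence of contrasts,

$$
\frac{G(c)-\ln n}{\sqrt{3\ln n}}\overset{D}{\to}\mathcal N(0,1). \tag{7}
$$

For two arms, this limit is due to Groeneboom and Pyke [9].

The projection consists of the slopes of the least concave majorant of the partial sums of $x$. Spitzer's bijection [16] matches the faces of this majorant with the cycles of a permutation: sort the cycles by decreasing mean, and rotate each to lie below its chord. Therefore

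$$
G(c)\overset{D}{=}\sum_{\mathcal C}\frac1{|\mathcal C|}\Big(\sum_{i\in\mathcal C}x_i\Big)^2,
$$

where the sum is over the cycles of an independent uniform permutation. The bijection assumes distinct subset means, and the identity extends to all $x$ by continuity.

Given the cycle lengths, each term has mean at most one. The expected number of cycles of length $\ell$ is $1/\ell$. Cycles with lengths outside $[\ln n,\,n/\ln n]$ thus number $O_P(\ln\ln n)$ and contribute $O_P(\ln\ln n)$. By the classical limit theorem for cycle counts, the number $M$ of remaining cycles satisfies $(M-\ln n)/\sqrt{\ln n}\to\mathcal N(0,1)$. Their total length is $o_P(n)$.

Drawing $k$ values from an urn of size $n$ with $q+1$ colors, with or without replacement, gives laws within $2(q+1)k/n$ in total variation [17]. We may therefore treat the $M$ terms as conditionally independent. Each is then the square of a standardized sum of at least $\ln n$ uniformly bounded independent variables. It has mean one, variance $2+o(1)$, and bounded fourth moment. By Lyapunov's theorem, their sum is conditionally asymptotically $\mathcal N(M,2M)$. Adding the fluctuation of $M$ gives (7).

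The function $\sqrt G$ is sublinear in $c$. Its maximum on the sphere is at most $(1-\delta)^{-1}$ times its maximum on a $\delta$-net, whose size depends only on $q$ and $\delta$. Thus (7) gives $\max_cG(c)/\ln n\to1$. Finally, for any deterministic sequence of contrasts,

$$\ln\max_a\mathit{eJAB}_{10}(p(a))\geqslant\tfrac12\big(G(c)-\ln n\big)+o_P(1),$$

and (7) gives the last assertion. ∎

### 2.2 Bounding the Null Distribution at Every Sample Size

We return to the class of all monotone tests. Let $F(p)=\mathbb P(p_*\leqslant p)$ under $\mathcal H_0$. This function depends only on the arm sizes. Write $H_n=\sum_{i=1}^n1/i$, with $H_0=0$.

**Lemma 2.2.** For two arms of any sizes, either ordering $\sigma$, and $0<\lambda<1$, the null expectation satisfies

$$
\mathbb E\,p_\sigma^{-\lambda}\leqslant\exp\Big\{\frac{12\lambda H_n}{1-\lambda}\Big\}.
$$

The proof is in Appendix B.

**Theorem 2.3.** For all $q$, all arm sizes, and $0<p\leqslant1$,

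$$
F(p)\leqslant(2^{q+1}-2)\exp\Big\{-\Big(\sqrt{q^{-1}\ln(1/p)}-\sqrt{12H_n}\Big)_+^2\Big\}, \tag{8}
$$

$$
F(p)\leqslant(q+1)!\;n^{3q\lceil\sqrt n\rceil}\,p . \tag{9}
$$

*Proof*: For two arms and $x>12H_n$, apply Markov's inequality and Lemma 2.2 with $\lambda=1-\sqrt{12H_n/x}$. This gives

$$\mathbb P(p_\sigma\leqslant e^{-x})\leqslant\exp\big\{-(\sqrt x-\sqrt{12H_n})^2\big\}.$$

For general $q$, the event $\{\omega'\succeq\omega\}$ is the intersection of the $q$ events

$$E_j=\{S_{k,j}(\omega')\geqslant S_{k,j}(\omega)\text{ for all }k\}.$$

Generate $\omega'$ by applying a nonincreasing labeling to a uniform permutation. Each $E_j$ is preserved when an inverted pair of the permutation is swapped. Events with this property are positively correlated [18, Theorem 1], so $p_\sigma\geqslant\prod_j\mathbb P(E_j)$. Each factor is the two-arm quantity obtained by merging the arms into an upper and a lower group. If $p_*\leqslant p$, one of the $2^{q+1}-2$ such quantities is at most $p^{1/q}$. A union bound proves (8).

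For (9), put $\ell=\lceil\sqrt n\rceil$ and cut the positions into at most $\ell$ blocks of length at most $\ell$. Place two words in the same *cell* if their counts $S_{k,j}$ agree at all block ends. There are at most $n^{q\ell}$ cells, and the counts of two words in one cell differ by at most $\ell$.

For each $j$, consider the following operation. Swap the first letter below $j$ with the last letter at least $j$ if the former comes first, and otherwise do nothing. This raises $S_{k,j}$ by one wherever it is below its maximum $\min(k,S_{n,j})$, and it lowers no count. The operation is at most $n^2$-to-one.

Applying it $\ell$ times for each $j$ maps the cell of $\omega$ into $\{\omega'\succeq\omega\}$. If $p_\sigma(\omega)\leqslant p$, that cell therefore has probability at most $n^{2q\ell}p$. Summing over cells and orderings proves (9). ∎

## 3 Detecting Type I Errors with a Corrected eJAB

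When a test satisfying **R1** is fixed in advance, the screen in [3] catches a type I error with conditional probability tending to one. By Theorem 2.1, an analyst who chooses the scale can make a null trial significant and unflagged with limiting probability at least $1/2$. By Theorem 1.4, a free choice of monotone test raises this probability to one.

The penalty $n^\kappa$ with $\kappa>\gamma$ restores the screen, and any $\kappa>2q$ suffices. Under **D2**, almost surely, only finitely many sample sizes then admit a test that escapes it. The following correction gives a guarantee at every sample size. It applies the minimum-$p$ principle [5] to the whole monotone class.

**Definition 3.1.** For a reported $p$-value, let $\mathit{eJAB}^{*}_{10}(p)=\mathit{eJAB}_{10}(F(p))$.

Only $p$ and the arm sizes are needed. Each $p_\sigma$ is a normalized lattice-path count, computable by a recursion over $\prod_j(m_j+1)$ states, so $F$ can be tabulated by simulation.

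**Theorem 3.2.** Let $p$ come from a monotone test selected by an arbitrary data-dependent rule.

1. Under $\mathcal H_0$, $\mathbb E\,\mathit{eJAB}^*_{10}(p)\leqslant1$ for every $n$, and $\mathit{eJAB}^*_{10}(p)\to0$ in probability.
2. Under $\mathcal H_1$ and **R2′**, $\mathit{eJAB}^*_{10}(p)\to\infty$ in probability.
3. If $n^{-1}\ln(1/p)\to s>0$ in probability, then $\ln\mathit{eJAB}^*_{10}(p)\geqslant(s-o_P(1))n$. This is the growth rate of the uncorrected $\mathit{eJAB}$.
4. $F$ is the smallest nondecreasing correction that gives a valid $p$-value under every selection rule.

*Proof*: Assume $\mathcal H_0$. By Lemma 1.2, $F(p)\geqslant F(p_*)$, and $F(p_*)$ is stochastically at least uniform. Hence $\mathit{eJAB}^*_{10}(p)$ is stochastically at most

$$n^{-1/2}\exp\big\{\tfrac12(1-n^{-1/q})W\big\},\qquad W\sim\chi^2_q .$$

This variable tends to zero, and its mean is $n^{-1/2}(n^{-1/q})^{-q/2}=1$. This proves part 1.

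Under **R2′**, (8) gives $\ln(1/F(p))\geqslant(1-o_P(1))\,q^{-1}\ln(1/p)$, which proves part 2. In part 3, (9) gives $\ln(1/F(p))\geqslant\ln(1/p)-O(\sqrt n\ln n)$, and the claim follows from $Q_{\chi^2_q}(1-t)\sim2\ln(1/t)$.

Finally, if $\tilde F$ is nondecreasing and $\tilde F(p_*)$ is a valid $p$-value, then for every $t$,

$$F(t)\leqslant\mathbb P\big(\tilde F(p_*)\leqslant\tilde F(t)\big)\leqslant\tilde F(t).$$

This proves part 4. ∎

## 4 Conclusions

A Bayes factor computed from $(p,n,q)$ can be consistent even when the analyst chooses a monotone test and the stopping time after seeing the data. The critical penalty is $n^\gamma$, whatever the continuous outcome distribution. Jeffreys's $\sqrt n$ sits at the boundary for a choice of scale and is too small for a choice of test. With equal arms, $\gamma$ grows like $\ln q$, which lies between the constant exponent of $\mathit{eJAB}$ and the linear exponent of BIC.

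We have characterized and bounded $\gamma$ but have not found its exact value, and we have not optimized the constant 12 in (8). The results concern one scalar outcome observed on all enrolled subjects. They do not cover the selection of endpoints, covariates, or subgroups, and they make no claim about how the trials examined in [3] were analyzed.

## References

[1] H. Jeffreys. Further significance tests. *Mathematical Proceedings of the Cambridge Philosophical Society*, 32:416–445, 1936.

[2] F. Aust, S. Pawel, and E.-J. Wagenmakers. Extracting Bayesian evidence from frequentist $p$-values. arXiv:2607.12132, 2026.

[3] P. Velidi, Z. Wei, S. N. Kalaria, Y. Liu, C. M. Laumont, B. H. Nelson, and F. S. Nathoo. Generalized Jeffreys's approximate objective Bayes factor: Model-selection consistency, finite-sample accuracy, and detecting the type I errors in 71,126 clinical trial findings. arXiv:2510.10358, 2025.

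[4] J. P. Simmons, L. D. Nelson, and U. Simonsohn. False-positive psychology. *Psychological Science*, 22:1359–1366, 2011.

[5] P. H. Westfall and S. S. Young. *Resampling-Based Multiple Testing*. Wiley, 1993.

[6] R. Berk, L. Brown, A. Buja, K. Zhang, and L. Zhao. Valid post-selection inference. *Annals of Statistics*, 41:802–837, 2013.

[7] A. McCloskey and P. Michaillat. Critical values robust to p-hacking. arXiv:2005.04141, 2020.

[8] G. Kimeldorf, A. R. Sampson, and L. R. Whitaker. Min and max scorings for two-sample ordinal data. *Journal of the American Statistical Association*, 87:241–247, 1992.

[9] P. Groeneboom and R. Pyke. Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. *Annals of Probability*, 11:328–345, 1983.

[10] I. R. Savage. Contributions to the theory of rank order statistics: The two-sample case. *Annals of Mathematical Statistics*, 27:590–615, 1956.

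[11] T. V. Narayana. *Lattice Path Combinatorics with Statistical Applications*. University of Toronto Press, 1979.

[12] N. Christo and M. Michelen. Comparability of random permutations in the strong Bruhat order. arXiv:2602.16625, 2026.

[13] B. Mallein and P. Miłoś. Brownian motion and random walk above quenched random wall. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 54:1877–1916, 2018. Theorem numbers refer to arXiv:1507.08578.

[14] A. Yu. Zaitsev. Multidimensional version of the results of Komlós, Major and Tusnády for vectors with finite exponential moments. *ESAIM: Probability and Statistics*, 2:41–108, 1998.

[15] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30:207–216, 1975.

[16] F. Spitzer. A combinatorial lemma and its application to probability theory. *Transactions of the American Mathematical Society*, 82:323–339, 1956.

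[17] P. Diaconis and D. Freedman. Finite exchangeable sequences. *Annals of Probability*, 8:745–764, 1980.

[18] J. R. Johnson, I. Leader, and E. Long. Correlation for permutations. arXiv:1909.03770, 2019.

[19] L. D. Pitt. Positively correlated normal variables are associated. *Annals of Probability*, 10:496–499, 1982.

[20] C. Borell. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 180:225–234, 1982.

[21] E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 12:211–227, 1973.

## Appendix A: Proof of Lemma 1.3

We use three Gaussian facts. In the last two, $\zeta$ and $\zeta'$ are jointly Gaussian standard vectors with cross-covariance $rI$, where $0<r<1$, and all functions are nonnegative.

- *Association* [19]. Increasing events of a Gaussian vector with nonnegative covariances are positively correlated.
- *Reverse hypercontractivity* [20]. $\mathbb E\ln\mathbb E[f(\zeta')\mid\zeta]\geqslant(1-r^2)^{-1}\ln\mathbb E f^{1-r^2}$.
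- *Hypercontractivity* [21]. $\mathbb E f_1(\zeta)f_2(\zeta')\leqslant\|f_1\|_{1+r}\|f_2\|_{1+r}$.

For path events, we apply these facts at finitely many times and pass to a monotone limit.

**Existence.** Let $A(t)=\mathbb P(B\geqslant0\text{ on }[1,t])=\mathbb EZ(1,t)$. Association and scaling give $A(st)\geqslant A(s)A(t)$. Hence $\theta=\lim_{t\to\infty}-\ln A(t)/\ln t$ exists, and $\theta\leqslant-\ln A(e)$.

The processes $-B$ and $(B'-B)/\sqrt2$ have the same law and correlation $r=1/\sqrt2$. Jensen's inequality and reverse hypercontractivity, applied to an indicator, give

$$
-\ln A(t)\leqslant\mathbb E[-\ln Z(1,t)]\leqslant-2\ln A(t).
$$

By association for $B'$, the array $-\ln Z(e^k,e^l)$ is subadditive. It is stationary under the ergodic map $B(\cdot)\mapsto e^{-1/2}B(e\,\cdot)$. Kingman's theorem and monotonicity in $t$ give a constant limit $g$, almost surely and in $L^1$, with

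$$\theta\leqslant g\leqslant2\theta.$$

**General bounds.** One coordinate of $B$ stays nonnegative on $[1,t]$ with probability of order $t^{-1/2}$. Thus $\theta\geqslant1/2$, and association gives $\theta\leqslant q/2$. For $q=1$, the variance cancels from the inequality $B'\geqslant B$, so $g$ does not depend on $\pi$.

**Lower bound for equal allocation.** The coordinates of $B(1)$ are distributed as the partial sums of $q+1$ exchangeable Gaussian variables that sum to zero. Almost surely, exactly one cyclic shift of these variables has all partial sums nonnegative. So $\mathbb P(B(1)\geqslant0)=1/(q+1)$.

The vectors $e^{-k\delta/2}B(e^{k\delta})$ form a stationary Markov chain with correlation $r=e^{-\delta/2}$. By hypercontractivity and Hölder's inequality, its transition operator, restricted to the nonnegative orthant, has $L^2$ norm at most $(q+1)^{-(1-r)/(1+r)}$. Therefore

$$A(e^{k\delta})\leqslant(q+1)^{-k\tanh(\delta/4)}.$$

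Letting $k\to\infty$ and then $\delta\to0$ gives $\theta\geqslant\frac14\ln(q+1)$.

**Upper bound for equal allocation.** Let $\mathsf W$ be a Brownian sheet. Comparing covariances, we may take

$$B_j(t)=(1-\rho_j)\,\mathsf W(t,v_j),\qquad v_j=\rho_j/(1-\rho_j)\in[1/q,q].$$

Cover $[1/q,q]$ by at most $1+2\ln q$ intervals $[v,ev]$. By scaling, the probability $c_0$ that $\mathsf W\geqslant0$ on $[1,e]\times[v,ev]$ does not depend on $v$. It is positive because $\mathsf W(1,1)$ is independent of the continuous process $\mathsf W-\mathsf W(1,1)$ on $[1,e]^2$. Association gives $A(e)\geqslant c_0^{1+2\ln q}$, so $g\leqslant2(1+2\ln q)\ln(1/c_0)$. ∎

## Appendix B: Proof of Lemma 2.2

We remove letters from the two words one position at a time, choosing the end at each step.

**States.** Consider nonnegative integers $(r,u,d,d')$ with $r+d+d'\leqslant n$, such that $u$ and $u'=u-d+d'$ both lie in $[0,r]$. Let $w,w'$ be independent uniform binary words of length $r$, with $u$ and $u'$ ones, respectively. Write $S_k=S_{k,1}$, and define

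$$
P(w)=\mathbb P\big(d+S_k(w')\geqslant S_k(w)\text{ for }0\leqslant k\leqslant r\mid w\big),\qquad
\Phi(r,u,d,d')=\big(\mathbb EP^{-\lambda}\big)^{-1/\lambda}.
$$

Here $d$ and $d'$ are the leads of $w'$ at the two ends. We have $P>0$, since placing all the ones of $w'$ first meets the constraint.

Put $\eta=1-\lambda$ and $c=4/\eta$. We prove by induction on $r$ that

$$
\ln\Phi(r,u,d,d')\geqslant c\,(H_d+H_{d'}-H_r-2H_n). \tag{10}
$$

The lemma is the case $r=n$, $d=d'=0$. For $r=0$, we have $\Phi=1$, so (10) holds.

**Reduction to one step.** Reversing both words and exchanging zeros with ones preserves $\Phi$. It sends the state to $(r,r-u,d',d)$ and $u'$ to $r-u'$. We may therefore assume that $\nu=u'/r\geqslant1/2$. Set

$$
\mu=\frac ur,\qquad s_0=\frac c{d+1},\qquad s_1=\frac cd,\qquad \psi_\nu(s)=\ln(1-\nu+\nu e^s),
$$

with $s_1=\infty$ when $d=0$.

If $w$ and $w'$ begin with $x$ and $x'$, the next state is $(r-1,\,u-x,\,d+x'-x,\,d')$. A negative lead contributes zero. Condition on $x$ and average over $x'$. The functional $(\mathbb EP^{-\lambda})^{-1/\lambda}$ is superadditive by the reverse Minkowski inequality. By the induction hypothesis, its value given $x$ is at least

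$$\exp\big\{c(H_d+H_{d'}-H_{r-1}-2H_n)+v_x\big\},$$

where

$$
v_0=\psi_\nu(s_0),\qquad v_1=\ln\big(\nu+(1-\nu)e^{-s_1}\big).
$$

Note that $v_0-v_1=s_0+\delta$, where $\delta=\int_{s_0}^{s_1}(1-\psi_\nu'(s))\,ds$. After averaging over $x$, it suffices to show

$$
\lambda^{-1}\ln\big(\mu e^{-\lambda v_1}+(1-\mu)e^{-\lambda v_0}\big)
=\lambda^{-1}\psi_\mu\big(\lambda(s_0+\delta)\big)-\psi_\nu(s_0)\leqslant\frac cr. \tag{11}
$$

**Equal proportions.** Let $y=\psi_\nu'(s_0)\geqslant1/2$. If $d\geqslant1$, then $\delta\leqslant(1-y)s_0/d$ and $1/d\leqslant2/(d+1)=\eta s_0/2$. If $d=0$, then $\delta=-\ln y\leqslant2(1-y)$ and $\eta s_0^2/2=2c\geqslant2$. In both cases,

$$
\delta\leqslant\tfrac12\eta(1-y)s_0^2 .
$$

Since $1-y\leqslant e^{-s_0}$, this also gives $\delta\leqslant\eta s_0$, and hence $\lambda(s_0+\delta)\leqslant s_0$. As $\psi'_\nu\leqslant y$ on $[0,s_0]$,

$$
\lambda^{-1}\psi_\nu\big(\lambda(s_0+\delta)\big)\leqslant\lambda^{-1}\psi_\nu(\lambda s_0)+\tfrac12\eta\,y(1-y)s_0^2 .
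$$

Because $\nu\geqslant1/2$, the function $\psi_\nu''=\psi_\nu'(1-\psi_\nu')$ is nonincreasing on $[0,\infty)$. Thus

$$
\psi_\nu(s_0)-\lambda^{-1}\psi_\nu(\lambda s_0)=\int_0^{s_0}\big(\psi_\nu'(s)-\psi_\nu'(\lambda s)\big)\,ds\geqslant\tfrac12\eta\,y(1-y)s_0^2 .
$$

The left side of (11) is therefore at most zero when $\mu=\nu$. It increases with $\mu$, so (11) holds whenever $\mu\leqslant\nu$.

**Unequal proportions.** If $\mu>\nu$, then $d\geqslant1$ and $\mu-\nu=(d-d')/r\leqslant d/r$. For $t\geqslant1/2$ and $s\geqslant0$,

$$\partial_t\psi_t(s)=\frac{e^s-1}{1-t+te^s}\leqslant2\tanh(s/2)\leqslant s.$$

Replacing $\psi_\nu$ by $\psi_\mu$ in the first term of the difference in (11) thus adds at most

$$(\mu-\nu)(s_0+\delta)\leqslant\frac dr\,s_1=\frac cr.$$

This proves (11), and hence (10). ∎
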